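# A short proof of the convergence rates of circular density estimators based on von Mises weighted estimating equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Di Marzio, Fensore, Panzera and Taylor estimate a circular density by fitting a sin-polynomial of degree $p$ to local trigonometric moments. Their main theorem says that, with a von Mises kernel, the mean squared error attains the rate $n^{-2r/(2r+1)}$, where $r$ is the least even integer above $p$. We give a short, self-contained proof for every $p$, assuming only that the density is bounded and $r$ times differentiable at the estimation point. One change of basis and dominated convergence replace all calculations with determinants, Fourier coefficients and Bessel functions. The proof also yields the leading constants, which correct the published bias formula for $p\ge2$.

**Keywords and phrases:** Circular data, density estimation, equivalent kernel, sin-polynomials, trigonometric moments, von Mises density.

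## 1. Introduction

Directions and times of day are observations on a circle, so an estimate of their density should be periodic and should not depend on the choice of origin. The kernel estimator of [6] meets both requirements, but its mean squared error is in general of order $n^{-4/5}$ at best, however smooth the density is.

Several methods reduce its bias. Higher order circular kernels are constructed in [12], and wrapped flat-top kernels are studied in [10]. Di Marzio, Fensore, Panzera and Taylor [2] instead fit the sin-polynomial of [3] by matching local trigonometric moments. Their theory leads up to [2, Result 3.6], which gives the convergence rate for every degree $p$ when the kernel is von Mises.

The argument in [2], the only one we know for this theorem, writes the estimator as a ratio of determinants. It expands the variance in minors, computes four families of covariances from Fourier coefficients, and inserts approximations for large concentration. The difficulty is that the leading terms of the matrix entries [2, (5.1)–(5.2)] form a matrix of rank at most two. For $p\ge2$ the sizes of the determinants therefore depend on cancellations, which are not worked out there.

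In this paper we remove the cancellations before taking any limit. We combine the sines and cosines into functions that behave like $1,u,\dots,u^p$ near zero. The rescaled system then converges to a positive definite matrix, and the bias and the variance each follow from one integral. Both parities of $p$ are treated together, and no result of [2] is used.

As to earlier work, representing a local fit by an *equivalent kernel* is standard on the real line [4], and is applied to Euclidean local moment matching in [9]. Closest in spirit is [7], which studies local estimating equations on the line with general weight functions. It finds that the leading variance and the kernel factor in the bias are governed by the number of parameters. Rescaled moment matrices for sin-polynomial regression appear in [1]. Our contribution is the change of basis that brings the estimator of [2] within reach of these ideas for every $p$, together with the corrected bias constant.

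Section 2 defines the estimators and gives their kernel form. Section 3 contains the main theorem, followed by explicit constants and a version for dependent data. Section 4 shows why the general bias formula of [2] has to be amended. The proofs are in the Appendix, and only the first two are needed for the main theorem.

## 2. The estimators

Fix an integer $p\ge0$ and put

$$
r:=\begin{cases}p+1&\text{if $p$ is odd,}\\ p+2&\text{if $p$ is even.}\end{cases}
$$

Let $\mathcal V$ be the real span of $\cos(\ell u)$ and $\sin(\ell u)$ for $1\le\ell\le\lfloor (p+1)/2\rfloor$, with the constants added when $p$ is even. This space has dimension $p+1$ and is invariant under rotations and reflection. Let $K_\kappa$ be an even, $2\pi$-periodic density with concentration parameter $\kappa$.

**Definition 2.1.** Given angles $\Theta_1,\dots,\Theta_n$, the estimator $\hat f(\theta;p)$ is the component $\beta_0$ of the solution of

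$$
\sum_{j=0}^p\frac{\beta_j}{j!}\int_{-\pi}^{\pi}K_\kappa(v-\theta)T(v)\sin^j(v-\theta)\,dv
=\frac1n\sum_{i=1}^nK_\kappa(\Theta_i-\theta)T(\Theta_i),\qquad T\in\mathcal V. \tag{2.1}
$$

Letting $T$ run through the functions spanning $\mathcal V$ gives exactly the systems of [2, Sections 2.1 and 2.2].

We need only the following property of the kernel. Throughout, $C$ is a constant that may change from line to line, and integrals without limits are over $\mathbb R$.

**Definition 2.2.** The kernel is *regular* if $K_\kappa(0)>0$ and there is a scale $h=h(\kappa)>0$, tending to zero as $\kappa\to\infty$, for which

$$
w_h(x):=\frac{K_\kappa(hx)}{K_\kappa(0)}\,\mathbf 1\{|x|\le\pi/h\}
$$

is at most $C(1+|x|)^{-2r-1}$ and converges pointwise to a function $w$ with $\int w>0$.

**Remark 2.1.** The von Mises kernel $K_\kappa(u)\propto e^{\kappa\cos u}$ is regular with $h=\kappa^{-1/2}$. Indeed, $w_h(x)=\exp\{(\cos(hx)-1)/h^2\}$ for $|x|\le\pi/h$. This tends to $e^{-x^2/2}$, and it is at most $e^{-2x^2/\pi^2}$ because $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$.

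The estimator is then an ordinary kernel estimator, as described in the following

**Result 2.1.** *Let the kernel be regular. For all large $\kappa$, system (2.1) has a unique solution, and*

$$
\hat f(\theta;p)=\frac1{nh}\sum_{i=1}^nL_h\Big(\frac{\Theta_i-\theta}{h}\Big), \tag{2.2}
$$

*with differences of angles taken in $[-\pi,\pi)$. The function $L_h$ depends neither on $\theta$ nor on the data, vanishes for $|x|>\pi/h$, and satisfies*

*i) $\int L_h(x)\sin^j(hx)\,dx$ equals $1$ for $j=0$ and $0$ for $0<j<r$;*

*ii) $|L_h(x)|\le C(1+|x|)^{-r-2}$, and $L_h$ converges pointwise as $\kappa\to\infty$ to $L=wP$, where $P$ is an even polynomial of degree at most $r-2$.*

*Proof.* See Appendix. □

## 3. Large sample results

From now on $\kappa=\kappa_n\to\infty$. Write $R(g)$ for the integral of $g^2$ over its domain, the line or the circle, and set

$$
\mu:=\int x^rL(x)\,dx,\qquad
\Lambda f(\theta):=\frac{d^r}{dy^r}f(\theta+\arcsin y)\Big|_{y=0}.
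$$

The main theorem is the following

**Result 3.1.** *Let $\Theta_1,\dots,\Theta_n$ be a random sample from a bounded circular density $f$ that is $r$ times differentiable at $\theta$. Let the kernel be von Mises, with $h=\kappa^{-1/2}$, or any other regular kernel. Then $\mu\neq0$, and*

$$
E[\hat f(\theta;p)]-f(\theta)=\frac{\mu}{r!}\,\Lambda f(\theta)\,h^r+o(h^r), \tag{3.1}
$$

$$
\operatorname{Var}[\hat f(\theta;p)]=\frac{f(\theta)R(L)}{nh}+o\Big(\frac1{nh}\Big). \tag{3.2}
$$

*For $h\asymp n^{-1/(2r+1)}$ the mean squared error is $O(n^{-2r/(2r+1)})$. If $f(\theta)\Lambda f(\theta)\ne0$, this order is exact and no sequence $\kappa_n\to\infty$ improves it.*

*Proof.* See Appendix. □

The exponent $2r/(2r+1)$ equals $(2p+2)/(2p+3)$ for odd $p$ and $(2p+4)/(2p+5)$ for even $p$. These are the rates of [2, Result 3.6].

**Remark 3.1.** In [2, Result 3.1] the leading bias is stated as a ratio of determinants times $f^{(r)}(\theta)$. By Cramer's rule, that ratio is the value of $\beta_0$ when the empirical measure in (2.1) is replaced by $\sin^r(v-\theta)\,dv/r!$. By linearity, (2.2) shows that it equals

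$$
\frac1{r!}\int L_h(x)\sin^r(hx)\,dx=\frac{\mu}{r!}\,h^r\{1+o(1)\}.
$$

So, for regular kernels, (3.1) is that formula with $\Lambda f$ in place of $f^{(r)}$. Section 4 shows that the replacement is necessary, and that some restriction on the kernel is necessary too.

### 3.1. Von Mises kernel theory

Put $m:=r/2$ and $D:=d/d\theta$, and let $\phi$ be the standard normal density. The constants for every degree are given in the following

**Result 3.2.** *We have $\Lambda=\prod_{k=0}^{m-1}(D^2+4k^2)$. For the von Mises kernel,*

$$
L=\sum_{k=0}^{m-1}\frac{(-1)^k\phi^{(2k)}}{2^kk!},\qquad
\frac{\mu}{r!}=\frac{(-1)^{m+1}}{2^mm!},\qquad
R(L)=\frac1{2\pi}\sum_{j,k=0}^{m-1}\frac{\Gamma(j+k+\frac12)}{2^{j+k}\,j!\,k!}.
$$

*Proof.* See Appendix. □

This $L$ is the Gaussian-based kernel of order $r$ of Wand and Schucany [13]. The first cases are as follows.

| Degree | Leading bias | Leading variance |
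|---|---|---|
| $p=0,1$ | $\dfrac{f^{(2)}(\theta)}{2\kappa}$ | $\dfrac{f(\theta)}{n}\sqrt{\dfrac{\kappa}{4\pi}}$ |
| $p=2,3$ | $-\dfrac{f^{(4)}(\theta)+4f^{(2)}(\theta)}{8\kappa^2}$ | $\dfrac{27}{16}\dfrac{f(\theta)}{n}\sqrt{\dfrac{\kappa}{4\pi}}$ |

For $p\le2$ they agree with [2, Results 3.3 and 3.4], apart from the term $4f^{(2)}$. For the global choice of $\kappa$ we have

**Result 3.3.** *Consider a random sample from a circular density $f$ such that $f^{(r-1)}$ is absolutely continuous and $f^{(r)}$ is square integrable. With the von Mises kernel and $B:=R(\Lambda f)/(2^mm!)^2$, the mean integrated squared error of $\hat f(\cdot\,;p)$ is*

$$
\frac{B}{\kappa^{r}}+\frac{R(L)\sqrt\kappa}{n}+o\Big(\frac1{\kappa^{r}}+\frac{\sqrt\kappa}{n}\Big).
$$

*If $B>0$, the sum of the two leading terms is minimized by $\kappa=\{2rBn/R(L)\}^{2/(2r+1)}$.*

*Proof.* See Appendix. □

Finally, representation (2.2) shortens the treatment of dependent data in [2, Result 3.7].

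**Result 3.4.** *Results 3.1 and 3.3 remain true if the random sample is replaced by a strictly stationary sequence with marginal density $f$ such that*

*i) the strong mixing coefficients satisfy $\alpha(d)\le Cd^{-\lambda}$ for some $\lambda>2$;*

*ii) the pairs $(\Theta_1,\Theta_{1+d})$, $d\ge1$, have densities bounded by a common constant.*

*Proof.* See Appendix. □

## 4. Exact performance in two examples

The statement of [2, Result 3.1] is false as printed, for two separate reasons. Neither affects the rate theorem.

### 4.1. The bias constant

Take the von Mises kernel, $\theta=0$, $p\ge2$, and

$$
f(v)=\frac{2+\cos 2v}{4\pi}=\frac{3-2\sin^2v}{4\pi}.
$$

By Result 2.1 i), the bias is exactly zero for all large $\kappa$, in agreement with $\Lambda f=0$. However, $f^{(r)}(0)=(-4)^m/(4\pi)$ is not zero. By Remark 3.1, the published formula would give a bias of exact order $\kappa^{-m}$.

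The cause is that the coefficients of a sin-polynomial expansion are the Taylor coefficients of $f(\theta+\arcsin y)$. Beyond order two, these differ from those of $f(\theta+y)$.

### 4.2. A heavy-tailed kernel

Take the wrapped Cauchy kernel with Fourier coefficients $\gamma^j$, where $\gamma=\kappa/(1+\kappa)$. It satisfies the assumptions of [2, Result 3.1]. For $p=0$, $\theta=0$ and $f(v)=(1+\cos v)/(2\pi)$, the bias is $-(1-\gamma)/(2\pi)$. The published leading term is

$$
\frac{f^{(2)}(0)}2\int_{-\pi}^\pi K_\kappa(u)\sin^2u\,du=-\frac{1-\gamma^2}{8\pi}.
$$

The ratio of the two tends to $2$, so the kernel assumptions made there do not suffice. That this kernel behaves differently from the von Mises kernel is known from [11].

## 5. Discussion

As the kernel concentrates, the trigonometric moment equations of degree $p\ge2$ become nearly linearly dependent. This is a feature of the basis in which they are written, and the estimator depends only on their span. In a basis adapted to the estimation point, the rate theorem needs only a Vandermonde matrix, a Gram matrix, Taylor's theorem and dominated convergence. Even the normalizing constant of the von Mises density cancels.

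We have proved that (2.1) is nonsingular for large $\kappa$, which is all that the asymptotic theory requires. We make no claim about small $\kappa$, or about the derivative estimators also proposed in [2].

## Appendix

*Proof of Result 2.1.* Over $\mathbb C$, the space $\mathcal V$ is spanned by $e^{\mathrm i\ell u}$ for $p+1$ distinct integers $\ell$. Their derivatives at zero, $(\mathrm i\ell)^k$ for $0\le k\le p$, form a nonsingular Vandermonde matrix. Hence $T\mapsto(T(0),\dots,T^{(p)}(0))$ is a bijection from $\mathcal V$ onto $\mathbb R^{p+1}$, and $\mathcal V$ has a basis with

$$
T_k(u)=u^k+O(u^{p+1})\quad\text{as }u\to0,\qquad k=0,\dots,p.
$$

Define the column vectors

$$
t_h(x):=\big(h^{-k}T_k(hx)\big)_{k=0}^p,\qquad s_h(x):=\big(h^{-k}\sin^k(hx)\big)_{k=0}^p .
$$

In each of them, entry $k$ is bounded in absolute value by $C|x|^k$ and tends to $x^k$. By dominated convergence,

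$$
G_h:=\int w_h\,t_h\,s_h^{\top}\ \longrightarrow\ G:=\Big(\int w(x)\,x^{j+k}\,dx\Big)_{j,k=0}^p .
$$

The limit is the Gram matrix of $1,x,\dots,x^p$ for the weight $w$, so it is positive definite. Thus $G_h$ is invertible for large $\kappa$, and $G_h^{-1}\to G^{-1}$.

By rotation invariance, the functions $T_k(\cdot-\theta)$ also form a basis of $\mathcal V$. Use them in (2.1), substitute $v=\theta+hx$, and divide equation $k$ by $K_\kappa(0)h^{k+1}$. With $X_i:=(\Theta_i-\theta)/h$, the system becomes

$$
G_h\,\big(h^j\beta_j/j!\big)_{j=0}^p=\frac1{nh}\sum_{i=1}^nw_h(X_i)\,t_h(X_i).
$$

Writing $e:=(1,0,\dots,0)^\top$, we obtain (2.2) with

$$
L_h:=w_h\,e^\top G_h^{-1}t_h,\qquad\text{and}\qquad \int L_h\,s_h^\top=e^\top G_h^{-1}G_h=e^\top. \tag{A.1}
$$

This proves i) for $j\le p$. Since $G_h$ is invertible, $L_h$ is the only function of the form $w_h(x)T(hx)$, $T\in\mathcal V$, that satisfies the integral identity in (A.1). The function $L_h(-x)$ has the same form and satisfies the same identity, so $L_h$ is even. This gives i) for all odd $j$, and hence for all $j<r$.

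The formula for $L_h$ and $p\le r-1$ give the bound in ii). They also give the limit $L=wP$, with $P(x)=e^\top G^{-1}(1,x,\dots,x^p)^\top$. As $L$ and $w$ are even, so is $P$, and its degree is therefore at most $r-2$. □

*Proof of Result 3.1.* Let $a_0,\dots,a_r$ be the Taylor coefficients of $f(\theta+\arcsin y)$ at $y=0$, so that $a_0=f(\theta)$ and $a_r=\Lambda f(\theta)/r!$. Taylor's theorem with Peano's remainder, at $y=\sin u$, gives

$$
f(\theta+u)=\sum_{j<r}a_j\sin^ju+u^r\rho(u),\qquad \rho(u)\to a_r\ \text{ as }u\to0. \tag{A.2}
$$

We let this identity define $\rho$ on all of $[-\pi,\pi]$, with $\rho(0):=a_r$. Then $\rho$ is bounded, because $f$ is. By Result 2.1 and dominated convergence,

$$
\frac{E[\hat f(\theta;p)]-f(\theta)}{h^r}
=\frac{\int L_h(x)f(\theta+hx)\,dx-a_0}{h^r}
=\int L_h(x)\,x^r\rho(hx)\,dx\ \longrightarrow\ \mu a_r, \tag{A.3}
$$

$$
nh\operatorname{Var}[\hat f(\theta;p)]
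=\int L_h(x)^2f(\theta+hx)\,dx-h\,\{E[\hat f(\theta;p)]\}^2\ \longrightarrow\ f(\theta)R(L). \tag{A.4}
$$

These are (3.1) and (3.2), and the upper bound on the mean squared error follows.

It remains to prove that $\mu\ne0$ and that the rate is exact. Divide the identities in Result 2.1 i) by $h^j$ and pass to the limit. This gives $\int L=1$, so that $R(L)>0$, and $\int x^jL=0$ for $0<j<r$. Now $x^2P$ is a combination of $x^2,\dots,x^r$. If $\mu$ were zero, we would have

$$
0=\int x^2PL=\int x^2P^2w,
$$

which contradicts $\int wP=1$. So, when $f(\theta)\Lambda f(\theta)\neq0$, the mean squared error has exact order $h^{2r}+(nh)^{-1}$. For every $h$, one of these two terms is at least $n^{-2r/(2r+1)}$. □

*Proof of Result 3.2.* By the chain rule, $\Lambda$ is a monic polynomial of degree $r$ in $D$. Since $\arcsin$ is odd and $r$ is even, only even powers of $D$ occur. Hence $\Lambda=Q(D^2)$, with $Q$ monic of degree $m$. For $0\le k<m$, the function $\cos(2k\arcsin y)$ is a polynomial of degree $2k<r$. Applying $\Lambda$ to $\cos(2k\theta)$ at $\theta=0$ therefore gives $Q(-4k^2)=0$. These $m$ roots determine $Q$.

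Let $L^*$ be the stated combination of derivatives of $\phi$. Its Fourier transform is

$$
e^{-\xi^2/2}\sum_{k<m}\frac{(\xi^2/2)^k}{k!}=1-\frac{\xi^r}{2^mm!}+O(\xi^{r+2}).
$$

So $L^*$ and $L$ have the same moments of order less than $r$. Their difference is $\phi$ times a polynomial of degree at most $r-2$, and it is orthogonal to that polynomial. Hence $L=L^*$. The coefficient of $\xi^r$ in the transform is $(-1)^m\mu/r!$, which gives $\mu$. Parseval's identity and $\int\xi^{2k}e^{-\xi^2}d\xi=\Gamma(k+\frac12)$ give $R(L)$. □

*Proof of Result 3.3.* Under the assumptions, $u\mapsto f(\cdot+u)$ is an $r$ times continuously differentiable map into the square integrable functions on the circle. Hence (A.2) holds in that space, with $\rho(u)$ bounded in norm and $\|\rho(u)-a_r\|_2\to0$. By Minkowski's inequality and dominated convergence, the limit in (A.3) holds in norm. The integrated squared bias is thus $\{B+o(1)\}\kappa^{-r}$.

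Integrating the equality in (A.4) over $\theta$ shows that the integrated variance is $R(L_h)/(nh)+O(1/n)$, and $R(L_h)\to R(L)$. Differentiating the leading terms in $\kappa$ gives the minimizer. □

*Proof of Result 3.4.* The bias is unchanged. Put $Y_i:=h^{-1}L_h(X_i)$. The variance differs from that of the independent case by at most

$$
\frac2n\sum_{d\ge1}|\operatorname{Cov}[Y_1,Y_{1+d}]|.
$$

Since $f$, the joint densities and $\int|L_h|$ are bounded, each covariance is at most $C$ in absolute value. Ibragimov's inequality [8] states that $|\operatorname{Cov}[U,V]|\le4\alpha\|U\|_\infty\|V\|_\infty$ for bounded real variables whose $\sigma$-fields have strong mixing coefficient $\alpha$. It gives the second bound $Ch^{-2}d^{-\lambda}$.

We split the sum as in [2] and [5], here at $N:=\lceil h^{-2/\lambda}\rceil$. Uniformly in $\theta$,

$$
\sum_{d\ge1}|\operatorname{Cov}[Y_1,Y_{1+d}]|\le C\big(N+h^{-2}N^{1-\lambda}\big)=O(h^{-2/\lambda})=o(h^{-1}).
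$$

The pointwise and integrated variances therefore change by $o(1/(nh))$. □
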